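\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{DSOS and SDSOS Optimization:\\
A Short Proof of the Representation Theorem via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DSOS and SDSOS framework of Ahmadi and Majumdar rests on a representation
theorem: dsos and sdsos polynomials are those with a diagonally dominant and a
scaled diagonally dominant Gram matrix respectively, and one can optimize over
them by linear and second order cone programs of polynomial size. The
difficult step is to produce a diagonal scaling, for which earlier proofs use
$H$-matrices or the Perron--Frobenius theorem. In this paper, we take the
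scaling to be the solution of a least squares problem, whose first order
optimality condition gives diagonal dominance in one line. The two convex
programs come from a single argument about a square inscribed in a disc. We
also prove the asymptotic guarantees for the r-dsos hierarchy, using a
shortened form of a computation of P\'olya. All proofs are self-contained.
\end{abstract}

\noindent\textbf{Key words.} Sums of binomial squares, scaled diagonal
dominance, factor width, linear programming, second order cone programming.

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 90C05, 90C22, 15B48

\section{Introduction}

How should one rescale the variables of the quadratic form
\begin{equation}\label{eq:opening}
p(x)=(x_1-2x_2)^2+(x_2-2x_3)^2+(x_1+x_3)^2
\end{equation}
so that its matrix $Q$ becomes \emph{diagonally dominant}? Here is a recipe.
Turn each sum inside a square into a difference, and minimize the resulting
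form
\[
(x_1-2x_2)^2+(x_2-2x_3)^2+(x_1-x_3)^2
\]
subject to $x_1,x_2,x_3\geq 1$. The minimizer is $(\frac32,1,1)$, and with
$D=\operatorname{diag}(\frac32,1,1)$ we find
\[
Q=\begin{pmatrix}2&-2&1\\-2&5&-2\\1&-2&5\end{pmatrix},\qquad
DQD=\begin{pmatrix}9/2&-3&3/2\\-3&5&-2\\3/2&-2&5\end{pmatrix}.
\]
The first row of $Q$ violates diagonal dominance, while no row of $DQD$ does.

The polynomial (\ref{eq:opening}) is a \emph{sum of binomial squares}. Such
polynomials have a long history in real algebra; see, e.g.,
Reznick~\cite{Reznick}. Ahmadi and Majumdar~\cite{AM} call them \emph{sdsos},
single out a subclass called \emph{dsos}, and use both as inexpensive
certificates of nonnegativity. Their central result, which we call the
\emph{representation theorem}, characterizes the two classes by Gram matrices
and shows that optimizing over them is a linear program (LP) in the dsos case
and a second order cone program (SOCP) in the sdsos
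case~\cite[Theorems 3.4, 3.6, and 3.9]{AM}.\footnote{We follow the numbering of
the arXiv version of~\cite{AM}.} In this paper, we show that the recipe above
always works, and we use it to give a short proof of the whole theorem.

\paragraph{Organization of the paper.}
Section~\ref{sec:review} reviews the existing proofs and explains which of
their steps we remove. Section~\ref{subsec:cones} proves the representation
theorem, and Section~\ref{subsec:asymptotic} proves the asymptotic
guarantees~\cite[Theorems 3.14 and 3.16]{AM}. We close with a few remarks in
Section~\ref{sec:conclusions}.

\section{Review of the existing proofs}\label{sec:review}

The proof in~\cite{AM} passes from polynomials to Gram matrices and from there
to convex programs. It quotes two results along the way. The first is the
description by Barker and Carlson~\cite{BC} of the extreme rays of the cone of
diagonally dominant matrices. The second, which carries the difficulty, is the
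theorem of Boman, Chen, Parekh, and Toledo~\cite[Theorems 8 and 9]{BCPT} that a
symmetric matrix is scaled diagonally dominant exactly when it has
\emph{factor width} at most two, i.e., when its quadratic form is a sum of
binomial squares. Boman et al.\ obtain this by way of $H$-matrices.

The shortest earlier proof of that theorem known to us is due to Singh and
Nechita~\cite[Theorem 3.9]{SN}; see~\cite[Theorem 1]{Ringbauer} for a closely
related result and~\cite[Lemma 3.2]{GNP} for a recent use. They group the
squares by support to show that the comparison matrix is positive
semidefinite. They then write this matrix as $sI-P$, with $P$ entrywise
nonnegative and $s$ at least the spectral radius of $P$, split it into
irreducible blocks, and apply the Perron--Frobenius theorem to get a positive
eigenvector of each block. These eigenvectors supply the scaling.

Such an eigenvector minimizes a quadratic form on the unit sphere, and the work
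lies in showing that its entries are positive. Our observation is that one can
minimize over $\{y\mid y_i\geq1\ \forall i\}$ instead. Positivity is then part
of the constraints, and eigenvalues, irreducibility, and the Perron--Frobenius
theorem all drop out. The tools involved are classical. The existence of a
minimizer is an easy case of the Frank--Wolfe theorem~\cite{FW}, and solving
linear inequalities through the optimality conditions of a quadratic program is
a standard device in linear complementarity~\cite{CPS}. We have not seen them
used to prove the theorem of Boman et al.

We also derive the LP and the SOCP directly from the definitions, so that
neither depends on the scaling. The closest precedent is the direct passage
from sums of binomial squares to factor width in Gouveia, Kova\v{c}ec, and
Saee~\cite[Proposition 3.2]{GKS}. Our coordinates are the usual ones that
identify $2\times2$ positive semidefinite matrices with a second order
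cone~\cite{AG}, and our SOCP is that of~\cite{AM} up to a change of variables.
Identity (\ref{eq:identity}) below is a rescaling of the standard decomposition
of a diagonally dominant matrix~\cite{BC,BCPT,SN}.

As for the asymptotic guarantees, the first is deduced in~\cite{AM} from
P\'olya's theorem~\cite{Polya}. The second is due to Ahmadi and
Hall~\cite[Section 4]{AH}, who use the quantitative version of that theorem by
Powers and Reznick~\cite{PR}. We quote neither result, but our gain here is
more modest: the coefficient formula that we use is P\'olya's, and we only
shorten its derivation and its application.

\section{DSOS and SDSOS optimization from first principles}

Throughout, $n,d\geq1$ and $N:=\binom{n+d}{d}\geq 2$. We write
$z=(m_1,\ldots,m_N)^T$ for the vector of all monomials of degree at most $d$ in
$x=(x_1,\ldots,x_n)$.

\subsection{The cones of dsos and sdsos polynomials and their representations}
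\label{subsec:cones}

\begin{definition}\label{def:poly}
A \emph{binomial square} is a polynomial $(am+bm')^2$, where $m\neq m'$ are
monomials and $a,b\in\mathbb{R}$. It is \emph{balanced} if $|a|=|b|$ or $ab=0$.
A polynomial is \emph{sdsos} if it is a sum of binomial squares, and
\emph{dsos} if it is a sum of balanced ones.
\end{definition}

This is the definition of~\cite{AM}, with the nonnegative weights moved inside
the squares.

\begin{definition}\label{def:matrix}
A symmetric matrix $Q$ is \emph{scaled diagonally dominant} (sdd) if some
vector $w$ with positive entries satisfies
\begin{equation}\label{eq:sdd}
Q_{ii}w_i-\sum_{j\neq i}|Q_{ij}|w_j\geq0\quad\text{for all } i.
\end{equation}
It is \emph{diagonally dominant} (dd) if one can take $w$ to be the all ones
vector $\mathbf{1}$.
\end{definition}

Multiplying (\ref{eq:sdd}) by $w_i$ gives the familiar requirement that $DQD$
be dd for $D=\operatorname{diag}(w)$. We can now state the representation
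theorem.

\begin{theorem}[Ahmadi and Majumdar~\cite{AM}]\label{thm:main}
For a polynomial $p$ in $n$ variables of degree at most $2d$, the following are
equivalent.
\begin{enumerate}
\item[(a)] $p$ is dsos (resp.\ sdsos).
\item[(b)] $p=z^TQz$ for some dd (resp.\ sdd) matrix $Q$.
\item[(c)] There are scalars with $\|(u_{ij},v_{ij})\|_1\leq t_{ij}$
(resp.\ $\|(u_{ij},v_{ij})\|_2\leq t_{ij}$) such that
\begin{equation}\label{eq:conic}
p=\sum_{i<j}\Big((t_{ij}+u_{ij})\,m_i^2+(t_{ij}-u_{ij})\,m_j^2
+2v_{ij}\,m_im_j\Big).
\end{equation}
\end{enumerate}
Consequently, when $d$ is fixed, optimizing a linear function over an affine
section of the cone of dsos (resp.\ sdsos) polynomials is an LP (resp.\ SOCP)
whose size is polynomial in $n$.
\end{theorem}

The next lemma is the only step that is not a direct expansion.

\begin{lemma}\label{lem:scaling}
Let $Q$ be a symmetric matrix with $y^TQy=\sum_k(a_ky_{i_k}+b_ky_{j_k})^2$,
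where $i_k\neq j_k$ for all $k$. Then $Q$ is sdd.
\end{lemma}

\begin{proof}
Let $R$ be the symmetric matrix of the quadratic form
\[
F(y):=\sum_k\big(|a_k|y_{i_k}-|b_k|y_{j_k}\big)^2 .
\]
Then $R_{ii}=Q_{ii}$, and $R_{ij}\leq-|Q_{ij}|$ for $i\neq j$ by the triangle
inequality. Let $w$ minimize $F$ subject to $y\geq\mathbf{1}$.\footnote{We
recall why such a least squares problem has a solution. Write
$F(y)=\|By\|_2^2$. The vector $By$ ranges over $B\mathbf{1}+K$, where $K$ is
the set of nonnegative combinations of the columns of $B$. Each such
combination can be rewritten with linearly independent columns, by repeatedly
subtracting a multiple of a dependence until a coefficient vanishes. So $K$ is
a finite union of images of orthants under injective linear maps. Hence
$B\mathbf{1}+K$ is closed and has a point of least norm.}
Increasing a coordinate of $w$ preserves feasibility, so for every $i$,
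\[
0\leq\frac12\frac{\partial F}{\partial y_i}(w)=\sum_jR_{ij}w_j
\leq Q_{ii}w_i-\sum_{j\neq i}|Q_{ij}|w_j. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $p=\sum_kq_k^2$, then each $q_k$ has degree at most $d$, since the squares
of the homogeneous parts of highest degree cannot cancel. So (a) says that $p$
is a sum of squares $(am_i+bm_j)^2$ with $1\leq i<j\leq N$, all balanced in the
dsos case.

(a)$\Rightarrow$(b). Replacing each $m_i$ in these squares by a new variable
$y_i$ gives a quadratic form $y^TQy$ with $p=z^TQz$. By
Lemma~\ref{lem:scaling}, $Q$ is sdd. A balanced square has
$|ab|\leq\min(a^2,b^2)$, so in the dsos case $Q$ is a sum of dd matrices and
hence is dd.

(b)$\Rightarrow$(a). Take $w$ as in (\ref{eq:sdd}), and write
$Q_{ij}=\sigma_{ij}|Q_{ij}|$ with $\sigma_{ij}=\pm1$. Expanding the squares
shows that
\begin{equation}\label{eq:identity}
z^TQz=\sum_i\Big(Q_{ii}w_i-\sum_{j\neq i}|Q_{ij}|w_j\Big)\frac{m_i^2}{w_i}
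+\sum_{i<j}\frac{|Q_{ij}|}{w_iw_j}\,(w_jm_i+\sigma_{ij}w_im_j)^2 .
\end{equation}
Every term on the right is a binomial square, and is balanced if
$w=\mathbf{1}$.

(a)$\Leftrightarrow$(c). Fix $i<j$ and write
$(a,b)=\sqrt{2t}\,(\cos\theta,\sin\theta)$ with $t\geq0$. Then
\[
(am_i+bm_j)^2=(t+u)m_i^2+(t-u)m_j^2+2v\,m_im_j,\qquad
(u,v)=t\,(\cos2\theta,\sin2\theta).
\]
In the linear coordinates $(t,u,v)$, these squares therefore form the cone over
the unit circle. The balanced ones are those with $uv=0$, and they form the
cone over the four points $(\pm1,0),(0,\pm1)$. The convex hull of the circle is
the unit ball of $\|\cdot\|_2$, and that of the four points is the unit ball of
$\|\cdot\|_1$. So sums of the squares are described by $\|(u,v)\|_2\leq t$, and
sums of the balanced ones by $\|(u,v)\|_1\leq t$. Adding over the pairs $i<j$
gives the equivalence.

Finally, (\ref{eq:conic}) is a system of $\binom{n+2d}{2d}$ linear equations in
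the coefficients of $p$ and $3\binom N2$ new variables. Each pair $i<j$ adds
four linear inequalities $\pm u_{ij}\pm v_{ij}\leq t_{ij}$ (resp.\ one second
order cone constraint). For fixed $d$, this makes $O(n^{2d})$ variables and
constraints.
\end{proof}

We remark that singular matrices, reducible matrices, and zero rows needed no
separate treatment. Moreover, with independent variables in place of the $m_i$,
the proof of (a)$\Leftrightarrow$(b) establishes both of the results quoted
in~\cite{AM}: a quadratic form is a sum of binomial squares (resp.\ balanced
ones) exactly when its matrix is sdd (resp.\ dd).

\subsection{The r-dsos and r-sdsos hierarchies and their asymptotic guarantees}
\label{subsec:asymptotic}

\begin{definition}
Given an integer $r\geq0$, a polynomial $p$ is \emph{r-dsos} (resp.\
\emph{r-sdsos}) when its product with $(x_1^2+\cdots+x_n^2)^r$ is dsos (resp.\
sdsos).
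\end{definition}

This product is linear in $p$. For fixed $d$ and $r$, Theorem~\ref{thm:main}
with $d+r$ in place of $d$ thus gives an LP and an SOCP of polynomial size for
these cones as well.

Both asymptotic guarantees follow from one expansion, which treats all levels
$r$ at once. For $\alpha\in\mathbb{Z}_{\geq0}^n$, let $|\alpha|:=\sum_i\alpha_i$
and $\alpha!:=\prod_i\alpha_i!$. Given a form $f(y)$, let $\hat f$ be the
polynomial obtained by replacing each power $y_i^b$ in each monomial with
$y_i(y_i-1)\cdots(y_i-b+1)$. The map $f\mapsto\hat f$ is linear.

\begin{lemma}[cf.\ P\'olya~\cite{Polya}]\label{lem:exp}
Let $f$ be a form of degree $k\geq1$.
\begin{enumerate}
\item[(i)] There is a constant $C_f$ with
$|\hat f(\alpha)-f(\alpha)|\leq C_f|\alpha|^{k-1}$ for all nonzero
$\alpha\in\mathbb{Z}_{\geq0}^n$.
\item[(ii)] If $\hat f(\alpha)\geq0$ whenever $|\alpha|=r+k$, then
$f(x_1^2,\ldots,x_n^2)$ is r-dsos.
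\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\hat f-f$ has degree less than $k$. For (ii), shifting
the exponential series gives
$y_i^be^{y_i}=\sum_{a\geq0}a(a-1)\cdots(a-b+1)\,y_i^a/a!$. Multiplying over $i$
and using linearity, we get
\[
f(y)\,e^{y_1+\cdots+y_n}=\sum_\alpha\hat f(\alpha)\frac{y^\alpha}{\alpha!}.
\]
The part of degree $r+k$ on the left is $f(y)(\sum_iy_i)^r/r!$, which therefore
has nonnegative coefficients. Setting $y_i=x_i^2$ turns it into a nonnegative
combination of squared monomials.
\end{proof}

Recall that a form is \emph{even} if it is a polynomial in
$x_1^2,\ldots,x_n^2$, and \emph{positive definite} if it is positive away from
the origin.

\begin{theorem}[{\cite[Theorem 3.14]{AM}}]\label{thm:even}
Every even positive definite form $p$ of degree $2d$ is r-dsos, and so also
r-sdsos, for all sufficiently large $r$.
\end{theorem}

\begin{proof}
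Write $p(x)=f(x_1^2,\ldots,x_n^2)$, and let $\lambda>0$ be the minimum of $p$
on the unit sphere. For $|\alpha|=r+d$, homogeneity and Lemma~\ref{lem:exp}(i)
give $\hat f(\alpha)\geq\lambda|\alpha|^d-C_f|\alpha|^{d-1}$. So
Lemma~\ref{lem:exp}(ii) applies as soon as $r+d\geq C_f/\lambda$.
\end{proof}

Evenness cannot be dropped here~\cite[Proposition 3.15]{AM}. The next theorem
handles general forms by doubling the variables. For $\xi\in\mathbb{R}^n$, we
write $\xi^2:=(\xi_1^2,\ldots,\xi_n^2)$.

\begin{theorem}[{Ahmadi and Hall~\cite{AH}; see~\cite[Theorem 3.16]{AM}}]
\label{thm:general}
A form $p$ of degree $2d$ is positive definite if and only if, for some integer
$r\geq1$, the form
\[
q_r(\xi,\eta):=p(\xi^2-\eta^2)-\frac1{\sqrt r}\,\|\xi^2-\eta^2\|_2^{2d}
+\frac1{2\sqrt r}\Big(\sum_{i=1}^n(\xi_i^4+\eta_i^4)\Big)^d
\]
in $2n$ variables is r-dsos.
\end{theorem}

\begin{proof}
If $q_r$ is r-dsos, it is nonnegative. Write a given $x\neq0$ as
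$\xi^2-\eta^2$ with $\xi_i\eta_i=0$ for all $i$. Then $q_r(\xi,\eta)\geq0$
reads $p(x)\geq\|x\|_2^{2d}/(2\sqrt r)>0$.

Conversely, let $p$ be positive definite. In the variables $y=(\xi^2,\eta^2)$,
the three terms of $q_r$ give $f_r:=f-g/\sqrt r+h/(2\sqrt r)$, where $f,g,h$
are forms of degree $2d$ that do not depend on $r$. Once $1/\sqrt r$ is below
the minimum of $p$ on the unit sphere, we have $f-g/\sqrt r\geq0$. Also,
$h(\alpha)=\|\alpha\|_2^{2d}\geq(2n)^{-d}|\alpha|^{2d}$ by the Cauchy--Schwarz
inequality. For $|\alpha|=r+2d$, Lemma~\ref{lem:exp}(i) now gives
\[
\hat f_r(\alpha)\geq|\alpha|^{2d-1}
\Big(\frac{r+2d}{2\sqrt r\,(2n)^d}-C_f-C_g-C_h\Big).
\]
This is positive for large $r$, so $q_r$ is r-dsos by Lemma~\ref{lem:exp}(ii).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have proved the representation theorem for DSOS and SDSOS optimization
without any spectral theory. The diagonal scaling solves a least squares
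problem that can be read off from the binomial squares, and the LP and the SOCP
differ only in the choice of a norm on $\mathbb{R}^2$. For the asymptotic
guarantees, the mechanism remains P\'olya's. Multiplying by an exponential
reduces it to the fact that $\hat f$ and $f$ have the same leading form, and
this fact suffices for both theorems.

\end{document}
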